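# The NGD stepsize without an objective function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stepsize NGD of Hoai, Vinh and Chung never evaluates the objective, so it can be run on a vector field that is not a gradient. We ask how much rotation it tolerates. Consider a solvable variational inequality whose map is locally Lipschitz and has Jacobians with numerical range in the sector of half-angle $\theta\in(0,\frac\pi2)$. If the tolerance $\eta_0$ of NGD is smaller than

$$\eta_*(\theta)=2\cos\frac{\pi^2}{4(\pi-\theta)},$$

then every bounded run converges to a solution, and its best residual is $o(\frac1k)$. Boundedness is automatic in the unconstrained, globally Lipschitz case. The constant $\eta_*(\theta)$ is optimal at the angles $\frac{\pi(N-4)}{2(N-2)}$, $N\ge5$, which include $\frac\pi6,\frac\pi4,\frac\pi3$. It is also asymptotically optimal as $\theta\to\frac\pi2$.

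**Keywords.** adaptive stepsize, projection method, variational inequality, sectorial map, cyclic monotonicity

**Mathematics Subject Classification (2020).** 65K15, 47H05, 90C33

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, with normal cone $\mathcal N_C$, and let $F:\mathbb R^n\to\mathbb R^n$. We study the problem

$$\text{find }x\in C\text{ such that }0\in F(x)+\mathcal N_C(x)\tag{P}$$

and the iteration

$$x^{k+1}=P_C\big(x^k-\lambda_kF(x^k)\big).\tag{1}$$

For $F=\nabla f$ this is the projected gradient method. Three lines of earlier work are relevant.

(i) *Adaptive stepsizes for gradients.* AdGD [9] and later rules such as [6] compute $\lambda_k$ from the last two gradients. Their analysis uses the values of $f$.

(ii) *Constant stepsizes for cocoercive maps.* If $F$ is $\beta$-cocoercive and (P) is solvable, then (1) converges for constant $\lambda<2\beta$; see [3, 10]. The connection between cocoercivity and bounded asymmetry goes back to Baillon and Haddad [2].

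(iii) *Adaptive methods for all monotone maps.* The methods of [8, 12, 14] need no objective, but they alter (1) by averaging or reflection terms. Iteration (1) itself fails for a rotation by a right angle.

Hoai, Vinh and Chung [5] introduced the rule NGD. It lets the stepsize grow at a summable rate, and resets it when a secant test with tolerance $\eta_0$ fails. They allow $\eta_0<\frac12$ for convex objectives with locally Lipschitz gradient, and $\eta_0<1$ for a projected version with globally Lipschitz gradient. Both proofs show that $f(x^k)$ eventually decreases, although the algorithm never sees $f$. This raises two questions. 1. Does $f$ have to exist? 2. If not, how must $\eta_0$ depend on the rotation in $F$?

To measure rotation, put $\Sigma_\theta=\{re^{it}:r\ge0,\ |t|\le\theta\}$. A real matrix $J$ is *$\theta$-sectorial* if $u^*Ju\in\Sigma_\theta$ for all $u\in\mathbb C^n$. A locally Lipschitz map is $\theta$-sectorial if its Jacobian is so almost everywhere. Such maps are monotone.

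Among locally Lipschitz maps, convex gradients have $\theta=0$, and $p$-cyclically monotone maps have $\theta=\pi/p$ by Asplund's theorem [1]. A $\mu$-strongly monotone, $L$-Lipschitz map has $\theta=\arccos(\mu/L)$. The class is closed under sums and under $F\mapsto B^TF(B\,\cdot+b)$, so it places no bound on the condition number.

**Contributions:** For $\theta$-sectorial $F$ with $0<\theta<\frac\pi2$ and solvable (P), we prove the following.

(i) If $\eta_0<\eta_*(\theta)$, **every bounded run converges to a solution**, with best residual $o(\frac1k)$. This covers all runs when $C$ is bounded.

(ii) If in addition $C=\mathbb R^n$ and $F$ is globally Lipschitz, **every run is bounded**.

(iii) For $\theta=\theta_N:=\frac{\pi(N-4)}{2(N-2)}$ with $N\ge5$, **the constant $\eta_*(\theta_N)=2\sin\frac\pi N$ cannot be increased**. At every angle, a linear rotation rules out $\eta_0>2\cos\theta$, and $\eta_*(\theta)/(2\cos\theta)\to1$ as $\theta\to\frac\pi2$.

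| $\theta$ | $\pi/6$ | $\pi/4$ | $\pi/3$ | $2\pi/5$ |
|---|---|---|---|---|
| exact threshold $\eta_*(\theta)$ | 1.176 | 1 | 0.765 | 0.518 |
| bound from rotations, $2\cos\theta$ | 1.732 | 1.414 | 1 | 0.618 |

Thus, in settings (i) and (ii), the range $\eta_0<1$ of [5] remains valid up to $45^\circ$, where it is optimal. The range $\eta_0<\frac12$ remains valid at least up to $72^\circ$.

Section 2 proves an extension of cyclic monotonicity and deduces (i). Section 3 proves (ii), Section 4 constructs the examples for (iii), and Section 5 lists what remains open.

## 2. The NGD stepsize for sectorial variational inequalities

We make two assumptions.

**Assumption 1:** The solution set $X^*$ of (P) is nonempty.

**Assumption 2:** $F:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz and $\theta$-sectorial, where $0<\theta<\frac\pi2$.

Then $T=F+\mathcal N_C$ is maximal monotone and $X^*$ is closed and convex [3].

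**Algorithm 2.1** (NGD [5])

> **Step 0.** Take $x^0\in\mathbb R^n$, $\lambda_0>0$, $0<\eta_1<\eta_0$, and $\varepsilon_k\ge0$ with $\sum\varepsilon_k<\infty$. Compute $x^1$ by (1) and put $k=1$.
>
> **Step 1.** If $\lambda_{k-1}\|F(x^k)-F(x^{k-1})\|>\eta_0\|x^k-x^{k-1}\|$, *reset* the stepsize to
> $$\lambda_k=\eta_1\frac{\|x^k-x^{k-1}\|}{\|F(x^k)-F(x^{k-1})\|}.$$
> Otherwise take any $\lambda_k\in[\lambda_{k-1},(1+\varepsilon_{k-1})\lambda_{k-1}]$.
>
> **Step 2.** Compute $x^{k+1}$ by (1), increase $k$ by one and go to Step 1.

This formulation contains both algorithms of [5]. For $k\ge1$ put

$$d^k=x^k-x^{k-1},\qquad v^k=-\frac{d^k}{\lambda_{k-1}}-F(x^{k-1})\in\mathcal N_C(x^k),\qquad w^k=F(x^k)+v^k\in T(x^k).$$

The vector $w^k$ is the *residual*. It equals $F(x^k)$ when $C=\mathbb R^n$. Part (i) of the first lemma is from [5].

**Lemma 2.1.** *(i) If $F$ is $L$-Lipschitz on a set containing the iterates, then there are finitely many resets and $\lambda_k\to\lambda^*\in(0,\infty)$.*

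*(ii) For $x^*\in X^*$ and $k\ge1$,*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+\lambda_k^2\|w^k\|^2.\tag{2}$$

*Proof.* (i) By induction, $\lambda_k\ge\min\{\lambda_0,\eta_1/L\}$. A reset multiplies the stepsize by less than $\eta_1/\eta_0$, and the other steps together multiply it by at most $\prod(1+\varepsilon_k)<\infty$. So the resets stop, after which $\lambda_k$ is nondecreasing and bounded.

(ii) Write $d=d^{k+1}$. We have $\langle v^{k+1},x^{k+1}-x^*\rangle\ge0$, $\langle F(x^k),x^k-x^*\rangle\ge0$ and $\langle v^k,d\rangle\le0$. Hence

$$\|x^{k+1}-x^*\|^2-\|x^k-x^*\|^2=2\langle d,x^{k+1}-x^*\rangle-\|d\|^2\le-2\lambda_k\langle w^k,d\rangle-\|d\|^2\le\lambda_k^2\|w^k\|^2.\qquad\square$$

We need a substitute for the objective. Fix the constants

$$\gamma=\frac\theta\pi,\quad\alpha=1-\gamma,\quad\xi_*=\frac\pi{2\alpha}\in\Big(\frac\pi2,\pi\Big),\quad c=-\cos\xi_*,\quad m=\frac\alpha{\sin\xi_*},\quad q=m(1-c).$$

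Then $\eta_*=2\cos(\xi_*/2)<\sqrt2$ and $q=\frac m2\eta_*^2$.

For sequences, let $(Sy)_k=y_{k-1}$, $D=I-S$, and

$$Y=\sum_{j\in\mathbb Z}Y_jS^j,\qquad Y_j=-\frac{\sin\theta}{\pi(j+\gamma)(j-\alpha)}.$$

Note that $Y_j<0$ for $j\ne0$. Inner products and norms of periodic sequences are taken over one period. On the mode $e^{ik(\pi-\xi)}$, $|\xi|\le\pi$, these operators act by the symbols

$$S=-e^{i\xi},\qquad D=1+e^{i\xi},\qquad Y=e^{-i\gamma\xi}D.\tag{3}$$

The last identity follows from $\frac1{2\pi}\int_0^{2\pi}e^{i\gamma(\phi-\pi)}e^{ij\phi}d\phi=\frac{\sin\theta}{\pi(j+\gamma)}$.

The next lemma spans a closed polygon by a special surface. Let $y$ be an $N$-periodic sequence in $\mathbb R^n$ with mean $\bar y$. Write

$$(Dy)_k=\sum_\nu b_\nu e^{2\pi i\nu k},\qquad\nu\in\{\tfrac1N,\dots,\tfrac{N-1}N\},\qquad b_{1-\nu}=\overline{b_\nu}.$$

For $a\in\mathbb R$, let $y^a$ be the real $N$-periodic sequence with mean $\bar y$ obtained by replacing $b_\nu$ with $e^{i(\nu-1/2)a}b_\nu$. Thus $y^0=y$ and $Dy^{2\theta}=Yy$.

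On the complex $z$-plane we use the coordinates $\zeta=z^N=re^{i\varphi}$, with $\varphi\in\mathbb R/2\pi N\mathbb Z$. Put

$$\psi=\sum_\nu b_\nu K_{1-\nu}(r)e^{i(\nu-1)\varphi},\qquad\beta_r(t)=\frac{\int_{-\pi}^te^{r\cos u}du}{\int_{-\pi}^\pi e^{r\cos u}du}.$$

Here $K_\mu=K_{-\mu}$ is the modified Bessel function. The properties of $K_\mu$ used below are in [11, Chapter 10].

**Lemma 2.2.** *There are smooth maps $X_a:\mathbb C\to\mathbb R^n$ such that*

$$dX_a=\frac1\pi e^{r\cos(\varphi-a)}\operatorname{Im}\big(e^{-ia/2}\psi\,d\zeta\big)\tag{4}$$

*and, as $r\to\infty$,*

$$X_a(r,a+2\pi k+t)=y^a_{k-1}+\beta_r(t)(Dy^a)_k+o(1),\qquad|t|\le\pi.\tag{5}$$

*The error tends to zero uniformly and in total variation with respect to $t$.*

*Proof.* The recurrence $K_\mu'-\frac\mu rK_\mu=-K_{\mu+1}$ and the formula $2\partial_{\bar\zeta}=e^{i\varphi}(\partial_r+\frac ir\partial_\varphi)$ give

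$$2\partial_{\bar\zeta}\psi=-\sum_\nu b_\nu K_\nu(r)e^{i\nu\varphi}=-\bar\psi.$$

Therefore

$$2\partial_{\bar\zeta}\big(e^{r\cos(\varphi-a)}e^{-ia/2}\psi\big)=e^{r\cos(\varphi-a)}\big(e^{ia/2}\psi-e^{-ia/2}\bar\psi\big)$$

is purely imaginary. This means that the form in (4) is closed for $z\ne0$.

For $0<\mu<1$ we have $K_\mu(r)=r^{-\mu}A_\mu(r^2)+r^\mu B_\mu(r^2)$, with $A_\mu,B_\mu$ entire and $A_\mu(0)\ne0$. For $\nu=j/N$ it follows that

$$K_{1-\nu}(r)e^{i(\nu-1)\varphi}d\zeta=N\big(z^{j-1}A_{1-\nu}(r^2)+\bar z^{N-j}z^{N-1}B_{1-\nu}(r^2)\big)dz.\tag{6}$$

So the form is smooth on the whole plane. Let $X_a$ be its primitive with $X_a(0)=\bar y$.

Since $K_\mu(r)\sim\sqrt{\pi/(2r)}\,e^{-r}$, we have, uniformly in $\varphi$,

$$\partial_\varphi X_a=\sqrt{\frac r{2\pi}}\,e^{-r(1-\cos(\varphi-a))}\Big(\operatorname{Re}\sum_\nu b_\nu e^{i(\nu\varphi-a/2)}+o(1)\Big).$$

The scalar factor concentrates to unit masses at the points $a+2\pi k$, where the sum equals $(Dy^a)_k$. This proves (5) up to an additive vector depending only on $r$. Finally, averaging over the $N$ shifts $\varphi\mapsto\varphi+2\pi k$ annihilates $\psi$. The corresponding average of $X_a$ is therefore $\bar y$, so the additive vector tends to zero. □

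**Lemma 2.3.** *Every periodic sequence $y$ satisfies*

$$\sum_k\langle F(y_k),(Yy)_k\rangle\ge0.\tag{7}$$

*Proof.* Mollification preserves sectoriality, so we may assume that $F$ is smooth. Let $J=F'(X_0)$, and let $dA$ be the area element of $\zeta$. For complex numbers $u,v$ we have $\operatorname{Im}(u\,d\zeta)\wedge\operatorname{Im}(v\,d\zeta)=\operatorname{Im}(u\bar v)\,dA$. Stokes' theorem and (4) give

$$\oint_{r=R}\langle F(X_0),dX_{2\theta}\rangle=\frac1{\pi^2}\iint_{r<R}e^{r\cos\varphi+r\cos(\varphi-2\theta)}\operatorname{Im}\big(e^{i\theta}\psi^*J\psi\big)\,dA.$$

The integrand is nonnegative because $\psi^*J\psi\in\Sigma_\theta$.

Let $R\to\infty$. By (5), $dX_{2\theta}$ concentrates at $\varphi=2\theta+2\pi k$ with mass $(Yy)_k$. The map $X_0$ stays bounded and tends to $y_k$ uniformly near that angle. Hence the left side tends to the sum in (7). □

**Remark 2.1.** As $\theta\to0$, (7) becomes $\sum\langle F(y_k),y_k-y_{k-1}\rangle\ge0$, which is Rockafellar's cyclic monotonicity [13]. Several ingredients here are classical. Convolution multipliers for monotone nonlinearities, and their factorization as in Section 3, go back to Zames and Falb [17]. Testing against a Hilbert transform in time is an idea of Kaplan [7] for linear parabolic equations. One can read $Y$ as the response of a Hall plate with $N$ contacts (compare Wick [16]), here with nonconstant conductivity. The function $\psi$ is a branched solution in the manner of Sommerfeld [15].

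**Lemma 2.4.** *Let $G(\xi)=m(\cos\xi+c)-\cos\alpha\xi$ and $\Delta(\xi)=m(e^{i\xi}+c)-\alpha e^{i\alpha\xi}$. Then $|\Delta|^2\le2mG$ on $[-\pi,\pi]$. In particular, $G\ge0$.*

*Proof.* By symmetry take $\xi\in[0,\pi]$. Since $\alpha^2=m^2(1-c^2)$,

$$\Phi:=G-\frac{|\Delta|^2}{2m}=\alpha\cos\gamma\xi-(1-\alpha c)\cos\alpha\xi-q(1-\cos\xi).$$

Its derivative with respect to $\cos\xi$ is

$$q-\alpha\gamma\,\frac{\sin((\alpha-\frac12)\xi)}{\sin(\xi/2)}-\alpha^2(1-c)\frac{\sin\alpha\xi}{\sin\xi}.$$

Both ratios increase with $\xi$, because $u\cot u$ decreases on $(0,\pi)$. Hence $\Phi$ is a convex function of $\cos\xi$. Moreover $G(\xi_*)=G'(\xi_*)=\Delta(\xi_*)=0$, so $\Phi$ and its derivative vanish at $\xi_*$. Thus $\Phi\ge0$. □

The next lemma shows that an approximate cycle of (1) must have secant ratios of size at least about $\eta_*$.

**Lemma 2.5.** *Let $y_k\in C$ and $v_k\in\mathcal N_C(y_k)$ have a common period. Put $g_k=F(y_k)$ and $e=Dy+Sg+v$. Then, with $\kappa$ depending only on $\theta$,*

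$$\eta_*^2\|Dy\|^2\le\|Dg\|^2+\kappa\|e\|\,\|Dy\|.\tag{8}$$

*Proof.* We first choose a multiplier for the normal vectors. Let

$$Z_0=(\alpha I+\gamma S)Y+q(2I-S-S^{-1}),\qquad Z_1=SY+m(3I-S^{-1}-3S+S^2).$$

Write either operator as $\sum z_jS^j$. In both cases $\sum z_j=0$, and $z_j\le0$ for $j\notin\{0,1,2\}$. In both cases also $z_1+3z_2\le0$, since

$$Y_0+3Y_1=\frac{\sin\theta}\theta\Big(\frac1{1-\gamma}-\frac3{1+\gamma}\Big)\le0.$$

For $Z_0$ we have $z_2<0$. For $Z_1$ we have $z_2=m+Y_1\ge0$, because $m\ge\alpha$ and $\frac{\sin\theta}\theta\le1-\gamma^2$.

Hence some convex combination $Z=\tau Z_0+(1-\tau)Z_1$ has $z_2=0$, and so $z_j\le0$ for all $j\ne0$. Then $(Zy)_k=\sum_{j\ne0}|z_j|(y_k-y_{k-j})$, which gives $\langle v,Zy\rangle\ge0$.

By (3), the symbol of $Z$ is $SY+|D|^2W$, where $W=mD-\tau\Delta$. Put $\delta=Dy$, add (7), and substitute $v=e-\delta-Sg$. We obtain

$$0\le\langle g,Yy\rangle+\langle v,Zy\rangle=\langle e,Zy\rangle-\langle SDg,W\delta\rangle+\langle\delta,(e^{i\alpha\xi}-\bar DW)\delta\rangle.$$

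The middle term is at most $\frac m2\|Dg\|^2+\frac1{2m}\|W\delta\|^2$. The resulting quadratic form in $\delta$ has symbol

$$\cos\alpha\xi-\frac m2|D|^2+\frac{|W-mD|^2}{2m}=-q-G+\frac{\tau^2|\Delta|^2}{2m}\le-\frac m2\eta_*^2,$$

by Lemma 2.4. Finally, $Z/D$ is a bounded symbol, so $\|Zy\|$ is at most a constant times $\|\delta\|$. This proves (8). □

**Theorem 2.1.** *Let Assumptions 1 and 2 hold and let $\eta_0<\eta_*(\theta)$. If the sequence $\{x^k\}$ of Algorithm 2.1 is bounded, then it converges to a point of $X^*$, and*

$$\sum_{j\ge k}\|w^j\|^2=o\Big(\frac1k\Big),\qquad\min_{k\le j\le2k}\|w^j\|=o\Big(\frac1k\Big).\tag{9}$$

*Proof.* If an iterate lies in $X^*$, the sequence is constant from then on, so assume that none does. Lemma 2.1(i) applies. After rescaling $F$ we may suppose $\lambda^*=1$. Choose $\epsilon\in(0,1)$ with $(1+\epsilon)^2\eta_0^2+\kappa\epsilon<\eta_*^2$. Choose $\bar k\ge1$ so that, for $k\ge\bar k$, no reset occurs and $|1-1/\lambda_k|\le\epsilon$.

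Put $R_k=\operatorname{dist}(x^k,X^*)$ and $\rho_k=R_k+\|w^k\|$. Both sequences are bounded. For $\bar k\le s<t$ we build a cycle in the graph of $T$ from three pieces.

1. Let $x^*=P_{X^*}x^s$ and $p=\lceil R_s/\|w^s\|\rceil$. For $0\le j\le p$ define
$$u_j=x^*+\tfrac jp(x^s+pw^s-x^*),\qquad y_j=(I+pT)^{-1}u_j,\qquad w_j=\tfrac1p(u_j-y_j)\in T(y_j).$$
This chain leads from $(x^*,0)$ to $(x^s,w^s)$. The resolvent and its complement are nonexpansive, so $\|y_j-y_{j-1}\|$ and $\|w_j\|$ are at most $2\|w^s\|$, and $\|y_j-x^*\|\le2\rho_s$. In particular,
$$\sum_{j=1}^p\big(\|y_j-y_{j-1}\|^2+\|w_j\|^2\big)\le8\rho_s\|w^s\|.$$

2. Continue with $(x^k,w^k)$ for $s<k\le t$.

3. Jump to $(P_{X^*}x^t,0)$. Return to $(x^*,0)$ along a segment of $X^*$, in so many equal steps that their squared lengths sum to at most $R_t^2$.

All these points lie in a ball independent of $s$ and $t$, on which $F$ is Lipschitz. We apply Lemma 2.5 to the cycle, with $v_j=w_j-F(y_j)$. Set

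$$E=\sum_{s<k\le t}\|d^k\|^2,\qquad\Gamma=\rho_s\|w^s\|+R_t^2.$$

Since $e=Dy+w-Dg$, pieces 1 and 3 contribute $O(\Gamma)$ to each of $\|Dy\|^2$, $\|Dg\|^2$ and $\|e\|^2$. On piece 2 we have $\|e_k\|\le\epsilon\|d^k\|$ and $\|(Dg)_k\|\le(1+\epsilon)\eta_0\|d^k\|$. Thus (8) gives

$$\big(\eta_*^2-(1+\epsilon)^2\eta_0^2-\kappa\epsilon\big)E\le O\big(\sqrt{\Gamma E}+\Gamma\big),$$

so $E=O(\Gamma)$. Also $\|w^k\|\le(1+\epsilon)(1+\eta_0)\|d^k\|$ for $k>\bar k$. Hence there is $M$, independent of $s$ and $t$, such that

$$\sum_{k=s}^t\|w^k\|^2\le M\big(\rho_s\|w^s\|+R_t^2\big).\tag{10}$$

It follows that $\sum\|w^k\|^2<\infty$. The graph of $T$ is closed, so every cluster point of $\{x^k\}$ lies in $X^*$. By (2), the distance to such a point converges. Therefore the whole sequence converges, and $\rho_k\to0$.

Let $A_s=\sum_{k\ge s}\|w^k\|^2$. Letting $t\to\infty$ in (10) gives $A_s^2\le M^2\rho_s^2(A_s-A_{s+1})$. Hence

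$$\frac1{A_{s+1}}-\frac1{A_s}\ge\frac1{M^2\rho_s^2}\to\infty.$$

This proves the first estimate in (9), and the second follows from it. □

**Remark 2.2.** For convex gradients, [5, (30)] bounds $A_k$ by a multiple of $f(x^k)-f_*$. The first estimate in (9) is thus the counterpart of the objective rate in [5].

## 3. Boundedness in the unconstrained case

In this section $C=\mathbb R^n$ and $F$ is globally Lipschitz. After a translation, $F(0)=0$. For a sequence indexed by $k\ge0$ write $\hat y(z)=\sum y_kz^k$. We denote by $\int_\sigma$ the mean over $|z|=\sigma$, and by $\|\cdot\|_\sigma$ the corresponding $L^2$ norm. Put $U(z)=e^{-2i\gamma\arg(1-z)}$.

To exclude growing runs, we move Lemma 2.3 and the inequality $G\ge0$ from the unit circle into the disc.

**Lemma 3.1.** *Let $g_k=F(y_k)$ and $0<\sigma<1$. If the radius of convergence of $\hat y$ exceeds $\sigma$, then*

$$\int_\sigma\operatorname{Re}\big(U(z)(1-z)\,\hat g(z)^*\hat y(z)\big)\ge0.$$

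*Proof.* Define sequences $a,b$ by $\hat a=(1-z)^\gamma\hat g$ and $\hat b=(1-z)^\alpha\hat y$. Letting the period tend to infinity shows that (7) holds for finitely supported sequences. By continuity it holds on $\ell^2$. On the unit circle the symbol of $Y$ is $\overline{(1-z)^\gamma}(1-z)^\alpha$. Thus

$$\sum_{k\ge0}\langle a_k,b_k\rangle\ge0\qquad\text{whenever }y\in\ell^2.\tag{11}$$

We claim that $\sum_{k\le t}\langle a_k,b_k\rangle\ge0$ for every sequence $y$ and every $t$. It suffices to prove this for $F+\mu I$ and let $\mu\downarrow0$. So we may assume that $F$ has a Lipschitz inverse.

Let $g'$ have generating function $(1-z)^{-\gamma}\sum_{k\le t}a_kz^k$. Since $\gamma<\frac12$, both $g'$ and $y'_k=F^{-1}(g'_k)$ are in $\ell^2$. They agree with $g$ and $y$ for $k\le t$, and the associated sequence $a'$ vanishes for $k>t$. Applying (11) to $y'$ proves the claim.

Abel summation now gives $\sum\sigma^{2k}\langle a_k,b_k\rangle\ge0$. This is the assertion, by Parseval's identity. □

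**Lemma 3.2.** *For $|z|<1$,*

$$\operatorname{Re}(zU(z))+\frac m2\big(|1-z|^2-\eta_*^2|z|^2\big)\ge0.$$

*Proof.* By symmetry write $1-z=te^{i\omega}$ with $0\le\omega\le\arccos(t/2)$. The expression equals

$$\cos2\gamma\omega-t\cos((1-2\gamma)\omega)+\frac m2t^2-q(1-2t\cos\omega+t^2).$$

Its derivative in $\omega$ is at most $t(1-2\gamma-2q)\sin\omega$. This is nonpositive, since

$$2q=2\alpha\cot\frac{\xi_*}2\ge\alpha(\pi-\xi_*)=\frac\pi2(1-2\gamma).$$

For fixed $t$, the minimum is therefore attained on the unit circle. At $z=-e^{i\xi}$ the expression equals $G(\xi)\ge0$. □

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, let $C=\mathbb R^n$, and let $F$ be globally Lipschitz. If $\eta_0<\eta_*(\theta)$, then every run of Algorithm 2.1 converges to a zero of $F$ and satisfies (9).*

*Proof.* By Theorem 2.1 it suffices to prove boundedness. Rescale so that $\lambda^*=1$, and put $\epsilon=\frac m{36}(\eta_*^2-\eta_0^2)$. Choose $\bar k$ so that, for $k\ge\bar k$, no reset occurs and $1-\epsilon\le\lambda_k\le1$. For these $k$,

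$$\|F(x^{k+1})-F(x^k)\|\le\eta_0\|F(x^k)\|.\tag{12}$$

Let $\sigma_0$ be the minimum of $1$ and the radius of convergence of $\sum F(x^k)z^k$. By (12), $\sigma_0>\frac13$.

Fix $l\ge\bar k$, and put $y_k=x^{l+k}$ and $g_k=F(y_k)$. The iteration reads

$$(1-z)\hat y=x^l-z\hat g+z\hat e,\qquad e_k=(1-\lambda_{l+k})g_k.\tag{13}$$

In particular, $\hat y$ converges for $|z|<\sigma_0$. For $\frac13\le\sigma<\sigma_0$, Lemmas 3.1 and 3.2 give

$$0\le\|x^l\|\,\|\hat g\|_\sigma+\epsilon\|\hat g\|_\sigma^2+\frac m2\big(\|(1-z)\hat g\|_\sigma^2-\eta_*^2\sigma^2\|\hat g\|_\sigma^2\big).$$

By (12), $\|(1-z)\hat g\|_\sigma^2\le\|g_0\|^2+\eta_0^2\sigma^2\|\hat g\|_\sigma^2$. Therefore

$$\epsilon\|\hat g\|_\sigma^2\le\|x^l\|\,\|\hat g\|_\sigma+\frac m2\|F(x^l)\|^2.$$

Hence $\|\hat g\|_\sigma\le M\|x^l\|$, with $M$ independent of $l$ and $\sigma$.

Suppose $\sigma_0<1$. Then (13) gives $\|\hat y\|_\sigma\le M'\|x^l\|$, again uniformly. Letting $\sigma\uparrow\sigma_0$, we find that $B_l=\sum_{k\ge l}\sigma_0^{2k}\|x^k\|^2$ is finite and satisfies $B_l\le M'^2(B_l-B_{l+1})$. So $B_l$ decays geometrically. Since $F$ is Lipschitz, the radius of convergence of $\sum F(x^k)z^k$ then exceeds $\sigma_0$, a contradiction.

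Thus $\sigma_0=1$, and letting $\sigma\uparrow1$ gives $\sum\|F(x^k)\|^2<\infty$. Boundedness follows from (2). □

**Remark 3.1.** Take $\varepsilon_k=0$, and let $F$ be $L$-Lipschitz with $C$ bounded or $C=\mathbb R^n$. Under Assumptions 1 and 2, the theorems show that (1) converges for every constant stepsize $\lambda<\eta_*(\theta)/L$.

On this class, the cocoercivity criterion cannot give more than $2\cos^2\theta/L$. Indeed, let $Q_\theta$ be the planar rotation by $\theta$ and let $\Lambda=\operatorname{diag}(1,\epsilon)$. The $\theta$-sectorial matrix $\Lambda Q_\theta\Lambda/\cos\theta$ has cocoercivity constant $\cos^2\theta$, and its norm tends to $1$ as $\epsilon\to0$. Our range is larger by a factor asymptotic to $1/\cos\theta$ as $\theta\to\frac\pi2$.

## 4. Examples of nonconvergence

### 4.1. Linear rotations

Let $F=Q_\theta$ and $\eta_0>2\cos\theta$. Choose $\lambda_0>2\cos\theta$ and $\{\varepsilon_k\}$ with $\lambda_0\prod(1+\varepsilon_k)\le\eta_0$. No reset occurs, and $|1-\lambda_ke^{i\theta}|\ge|1-\lambda_0e^{i\theta}|>1$.

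Start from $\|x^0\|=1$. The run diverges if $C=\mathbb R^2$, and stays on the unit circle if $C$ is the unit disc. In both cases the only solution is $0$. Since

$$\eta_*(\theta)=2\sin\frac{\pi/2-\theta}{2\alpha}\sim2\cos\theta\qquad\Big(\theta\to\frac\pi2\Big),$$

Theorems 2.1 and 3.1 are asymptotically optimal.

### 4.2. Attracting polygonal cycles

The surfaces of Lemma 2.2 also produce the extremal maps. Fix $N\ge5$ and $\theta=\theta_N$. Identify $\mathbb R^2$ with $\mathbb C$, and let $y_k=e^{2\pi ik/N}$.

**Lemma 4.1.** *For every $\delta>0$ there are a smooth, globally Lipschitz, $\theta$-sectorial map $H:\mathbb R^2\to\mathbb R^2$ and points $p_k$, $k\in\mathbb Z/N\mathbb Z$, such that*

$$\|p_k-y_k\|<\delta,\qquad\|H(p_k)-(y_k-y_{k-1})\|<\delta.$$

*Proof.* Apply Lemma 2.2 to $y$. With $\nu=1/N$ we have $y_k^a=e^{i(\nu-1/2)a}y_k$. By (4), the differential of $X_a$ in the coordinate $\zeta$ is a positive multiple of $PQ_{-a/2}$, where $Pu=\operatorname{Im}(\psi u)$. In complex notation,

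$$Pu=\frac{1-e^{-2\pi i\nu}}{2i}\Big(K_{1-\nu}(r)e^{i(\nu-1)\varphi}u-K_\nu(r)e^{i\nu\varphi}\bar u\Big).$$

The function $K_\mu(r)$ increases strictly with $\mu\ge0$, so $\det P>0$. At $z=0$, (6) shows that $dX_a$ is a nonzero complex multiple of $dz$. Hence $X_a$ is an orientation-preserving local diffeomorphism.

By (5) and the winding number, a point inside the polygon with vertices $y^a_k$ has exactly one preimage, and a point outside has none. The image is open, so $X_a$ is a diffeomorphism onto the open polygon.

Let $\Pi=X_0(\mathbb C)$ and $a=\pi-2\theta=\frac{2\pi}{N-2}$. Define the bounded smooth map

$$H_0=2\sin\frac\pi N\cdot Q_{\pi/2}\,X_a\circ X_0^{-1}\qquad\text{on }\Pi.$$

Away from the origin, its Jacobian is a positive multiple of

$$Q_{\pi/2}PQ_{-a/2}P^{-1}=(\det P)\,P^{-T}Q_\theta P^{-1}.$$

Thus $H_0$ is $\theta$-sectorial. Along the ray $\varphi=2\pi k+\frac{3\pi}2$, (5) gives $X_0\to y_k$ and

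$$H_0(X_0)\to2i\sin\frac\pi N\,e^{-i\pi/N}y_k=y_k-y_{k-1}.$$

So $H_0$ satisfies the two required inequalities at some points $p_k'\in\Pi$.

It remains to pass to the whole plane. Let $h$ be the logarithmic barrier of $\Pi$. For $\tau>0$ put $H_1=H_0+\tau\nabla h$. The map $I+\tau H_1:\Pi\to\mathbb R^2$ is a proper local diffeomorphism, hence a diffeomorphism. Define $H=H_1\circ(I+\tau H_1)^{-1}$.

The Jacobian of $H$ sends $u+\tau Ju$ to $Ju$, where $J=H_1'$. We have

$$(u+\tau Ju)^*Ju=u^*Ju+\tau\|Ju\|^2\in\Sigma_\theta,\qquad\tau\|Ju\|\le\|u+\tau Ju\|.$$

So $H$ is $\theta$-sectorial and Lipschitz. For small $\tau$, the points $p_k=p'_k+\tau H_1(p'_k)$ have the required properties. □

**Theorem 4.1.** *Let $N\ge5$, $\theta=\theta_N$ and $\eta_0>\eta_*(\theta)=2\sin\frac\pi N$. There is a smooth, globally Lipschitz, strongly monotone, $\theta$-sectorial map $F$ on $\mathbb R^{N+2}$ with the following property. If $\sum\varepsilon_k$ is small enough, then for every $\eta_1\in(0,\eta_0)$ and a nonempty open set of $(x^0,\lambda_0)$, the run of Algorithm 2.1 is bounded and does not converge. Here $C$ may be the whole space or a sufficiently large ball.*

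*Proof.* Take $H$ and $p_k$ from Lemma 4.1, and let $\mathbf e_k$ be the standard basis of $\mathbb R^N$, indexed modulo $N$. Put

$$x_k=(p_k,\epsilon\mathbf e_k),\qquad u_k=x_k-x_{k-1}-(H(p_k),0)-\mu x_k.$$

For $j\ne k$ we have $\langle\mathbf e_k-\mathbf e_{k-1},\mathbf e_k-\mathbf e_j\rangle\ge1$. Choosing first $\epsilon>0$ small, and then $\delta,\mu\in(0,1)$ small, we obtain

$$\langle u_k,x_k-x_j\rangle\ge\frac{\epsilon^2}2\quad(j\ne k),\qquad\frac{\|x_k-2x_{k-1}+x_{k-2}\|}{\|x_k-x_{k-1}\|}<\eta_0.\tag{14}$$

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,-\epsilon^2/2]$ and $\chi=1$ on $[0,\infty)$. Writing $x'$ for the first two coordinates of $x$, set

$$F_0(x)=(H(x'),0)+\mu x+\sum_k\chi(\langle u_k,x-x_k\rangle)u_k.$$

This map is smooth and Lipschitz, $F_0-\mu I$ is $\theta$-sectorial, and $F_0(x_k)=x_k-x_{k-1}$.

We now make the cycle attracting. For $\tau>0$, a cutoff that varies slowly in $\log\|x\|$ gives a smooth function $\varrho$ with values in $[0,1]$, equal to $1$ near $0$, supported in $\|x\|\le\tau$, and satisfying $\|x\|\,\|\nabla\varrho(x)\|\le\tau$. With $J_k=F_0'(x_k)$, let

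$$F(x)=F_0(x)+\sum_k\varrho(x-x_k)(I-J_k)(x-x_k).$$

For $\|x-x_k\|\le\tau$, the Jacobian of $F$ is $(1-\varrho)J_k+\varrho I+O(\tau)$. Since $\theta>0$, the map $F-\frac\mu2I$ is $\theta$-sectorial for small $\tau$. In particular, $F$ is strongly monotone and (P) is solvable. Moreover, $F(x_k)=x_k-x_{k-1}$ and $F'(x_k)=I$.

The map $I-F$ therefore sends $x_k$ to $x_{k-1}$ with zero derivative. Take small disjoint balls $B_k$ of equal radius around the points $x_k$. For $\lambda$ close enough to $1$, the map $I-\lambda F$ sends $B_k$ into $B_{k-1}$, and by (14) such a step causes no reset.

If $\lambda_0$ is close to $1$ and $\sum\varepsilon_k$ is small, induction shows that a run started in $B_0$ visits the balls cyclically forever. The projection is inactive whenever $C$ contains them. □

## 5. Conclusion

NGD does not need an objective function. For solvable problems with a $\theta$-sectorial map, the tolerance $\eta_0<2\cos\frac{\pi^2}{4(\pi-\theta)}$ makes every bounded run converge, and makes every run converge in the unconstrained, globally Lipschitz case. The bound is optimal at the angles $\theta_N$, where the obstruction is nonlinear and appears strictly before the one from rotations.

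Three points remain open. At other angles we only locate the threshold between $\eta_*(\theta)$ and $2\cos\theta$. We do not decide the case $\eta_0=\eta_*(\theta)$. Finally, for unbounded $C$, we prove that the iterates are bounded only when $C=\mathbb R^n$ and $F$ is globally Lipschitz.
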